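# The Minimax Number of Measurements for Subspace Recovery from a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal lies in one of $T$ subspaces of dimension $k$, and this subspace is to be identified from $M$ noisy Gaussian measurements. Wimalajeewa, Eldar and Varshney gave a sufficient condition of the form $M>k+\eta\log T/\mathrm{SNR}$ for maximum likelihood (ML) decoding. We determine how many measurements the best decoder needs on the worst union, with no assumption on the angles between the subspaces. We find this number up to absolute constants for every dimension, separation and signal energy. We also find its exact asymptotics whenever $k/\log T$ tends to zero or to infinity. For small $k$, low SNR and unrestricted energy, the optimal constant $\eta$ is 4, while ML needs at least 8. For large $k$, the term $k$ can be removed: at fixed separation and energy, the threshold is an explicit multiple of $\sqrt{k\log T}$. For block sparse signals, we obtain upper and lower bounds that match in all parameters.

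**Index terms:** union of subspaces, subspace recovery, minimax sample complexity, maximum likelihood, block sparsity

## I. Introduction

Unions of subspaces describe sparse vectors, block sparse vectors and many other structured signals [2]–[4]. A signal in a union of $T$ subspaces of dimension $k$ can be stably reconstructed from $O(k+\log T)$ random measurements [3]. In tasks such as spectrum sensing and model selection, however, only the subspace is wanted. It is then natural to ask how many measurements this weaker goal requires.

For the standard sparsity model, this is the problem of support recovery, for which both necessary and sufficient conditions are known [5]–[10]. The problem for general unions was studied by Wimalajeewa, Eldar and Varshney [1]. Their main result, [1, Theorem 2], is a sufficient condition for the ML decoder, which for small $k$ takes the form $M>k+\eta\log T/\mathrm{SNR}$. Later work bounds the classification error in terms of ranks and principal angles [12]–[14]. To our knowledge, the optimal number of measurements for general unions has not been determined.

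In this paper we determine it in the minimax sense. Our analysis differs from [1] in three ways. We allow every decoder and prove matching converses. We place no restriction on $k$, and we keep the fluctuations of the sampling matrix. Finally, we account for the total energy of the signal, which decides whether $M>k$ is needed. The optimal constants require decoders other than ML.

Section II formulates the problem and summarizes the results. Section III treats general unions, and Section IV treats block sparsity. Section V compares the results with earlier work. The longer proofs are in the appendices.

We use the following notation. Logarithms are natural, and $H=\log T$. The orthogonal projector onto a subspace $E$ is $\Pi_E$. For the signal $x$, we write $\rho_E=\operatorname{dist}^2(x,E)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants, whose values may change. Three standard facts are used throughout.

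* **(F1)** Let $g$ be a standard Gaussian vector and $Q$ a symmetric matrix. Each of $\pm(g^\top Qg-\operatorname{tr}Q)$ exceeds $2\|Q\|_F\sqrt h+2\|Q\|h$ with probability at most $e^{-h}$. This is the Chernoff bound; see [21].
* **(F2)** Let $m\ge n$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt m$ [22].
* **(F3)** Let $B$ be an $M\times u$ standard Gaussian matrix, with $M\to\infty$ and $u=O(M)$. Put
$$W=\Big(I+\frac puBB^\top\Big)^{-1},\qquad F_{u,p}(\gamma)=\gamma+\frac{up\gamma}{u+p\gamma}.\tag{1}$$
If $p=O(1)$, the Marchenko–Pastur law [23], [24] gives $\mathbb E\operatorname{tr}W=\gamma^*+o(M)$, where $F_{u,p}(\gamma^*)=M$. If $\lim u/M>1$, it gives, with (F2), $\operatorname{tr}(BB^\top)^{-1}\sim M/(u-M)$ in probability. Changing a column of $B$ changes $\operatorname{tr}W$ by at most 1, so $\Pr(|\operatorname{tr}W-\mathbb E\operatorname{tr}W|>t)\le2e^{-2t^2/u}$.

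For $u=0$ we set $W=I$ and $F_{0,p}(\gamma)=\gamma$. For $p=\infty$, $W$ is the projector onto the orthogonal complement of the range of $B$, and $F_{u,\infty}(\gamma)=\gamma+u$.

## II. Problem Formulation

### A. Union of subspaces

Let $S_1,\dots,S_T$ be known $k$-dimensional subspaces of $\mathbb R^N$. We abbreviate $\Pi_i=\Pi_{S_i}$ and $\rho_i=\rho_{S_i}$. Fix $0<\rho\le P\le\infty$, with $\rho$ finite.

**Definition 1.** The admissible signals in $S_j$ are
$$\mathcal X_j=\{x\in S_j:\ \|x\|^2\le P,\ \ \rho_i\ge\rho\text{ for all }i\ne j\}.$$

We call $\rho$ the separation and $P$ the energy bound. The separation plays the role of the minimum SNR in [1]. The choice $P=\infty$ leaves the energy unrestricted, as in [1].

### B. Structured unions and block sparsity

In the block sparse model, $\mathbb R^N$ is an orthogonal sum of $L$ blocks of dimension $d$. Each $S_i$ is a sum of $k_0$ blocks, so $k=k_0d$. A signal is admissible if each of its $k_0$ active blocks has energy at least $\rho$ and its total energy is at most $P$.

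### C. Observation model

The decoder observes $A$ and
$$y=Ax+w,$$
where $A\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have independent $\mathcal N(0,1)$ entries. Thus $\rho$ and $P$ are measured in units of the noise variance.

### D. Subspace recovery and main results

A decoder $\zeta$ may be randomized and may depend on the union, $\rho$ and $P$. The minimax probability of error is
$$P_e^*(M)=\sup_{N,\,S_1,\dots,S_T}\ \inf_\zeta\ \sup_{j,\ x\in\mathcal X_j}\Pr\big(\zeta(A,y)\ne j\big).$$
It is nonincreasing in $M$ and nondecreasing in $P$.

**Definition 2.** Consider a sequence of parameters $(T,k,\rho,P)$ with $T\to\infty$. We call $M^*$ a *sharp threshold* if, for every fixed $\epsilon\in(0,1)$,

* $P_e^*(M)\to0$ when $M\ge(1+\epsilon)M^*$, and
* $\liminf P_e^*(M)>0$ when $M\le(1-\epsilon)M^*$.

For $0\le d\le k$, put $\gamma_d=2\sqrt{dH}/\rho$. Theorem 1 shows that the required number of measurements is always of order
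$$\Phi=\frac{H}{\log(1+\rho)}+\gamma_k+\min\{k,\,P\gamma_k\}.\tag{2}$$
When $k=o(H)$, Theorem 2 gives the sharp threshold
$$M_1=k+\frac{2H}{\log(1+\beta)},\qquad\beta=\frac{\rho}{1+\sqrt{1-\rho/P}}.\tag{3}$$
When $H=o(k)$, Theorem 3 gives the sharp threshold
$$M_2=\max_{0\le d\le k}F_{k-d,P}(\gamma_d)=\max_{0\le d\le k}\Big\{\gamma_d+\frac{(k-d)P\gamma_d}{k-d+P\gamma_d}\Big\}.\tag{4}$$
In both theorems, $\rho$ and $P$ may vary with $T$. When $k$ and $H$ have the same order, we obtain the order (2) but not the exact constant.

## III. Subspace Recovery With General Unions

We begin with two simple decoders. The ML decoder of [1] minimizes $\operatorname{dist}(y,AS_i)$ over $i$. It is useless for $M\le k$, because then $AS_i=\mathbb R^M$ for all $i$. The *correlation decoder* maximizes $\|\Pi_iA^\top y\|$ and has no such restriction.

### A. Upper bounds on the probability of error

Let $x\in S_j$ and $\Delta_{ij}=\operatorname{dist}^2(y,AS_i)-\operatorname{dist}^2(y,AS_j)$.

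**Lemma 1.** Let $n=M-k\ge1$, $l=k-\dim(S_i\cap S_j)$ and $\rho_i>0$. For $0<t\le1/6$,
$$\Pr(\Delta_{ij}\le0)\le(1+t\rho_i)^{-n/2}\exp\big(\tfrac94t^2\min\{l,n\}\big).\tag{5}$$
In particular, this probability is at most $e^{-h}$ if
$$n\ge\frac{52h}{\log(1+\rho_i)}+\frac{9\sqrt{lh}}{\rho_i}.\tag{6}$$

**Lemma 2.** Let $E_1,\dots,E_T$ be $k$-dimensional subspaces, $\theta\in E_j$, and $g$ a standard Gaussian vector. Let $s>0$ and $h=H+s$. With probability at least $1-3e^{-s}$, $E_j$ is the unique nearest subspace to $\kappa\theta+g$, simultaneously for all $\kappa$ such that
$$\kappa\min_{i\ne j}\operatorname{dist}(\theta,E_i)>4\sqrt h+\big(2\sqrt{kh}+2\sqrt{ks}\big)^{1/2}.$$

**Lemma 3.** Let $x\neq0$ and $\sigma_y^2=1+\|x\|^2$. Then $A^\top y/\|y\|=\kappa x+g$, where $g$ is standard Gaussian and $\kappa$ is a random scalar. With probability at least $1-4e^{-h}$, both $\|y\|/\sigma_y$ and $\sigma_y\kappa$ are within $6\sqrt h$ of $\sqrt M$.

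*Proof of Lemmas 1–3.* See Appendix A. ∎

### B. Lower bounds and the order of the threshold

Most of our converses use the following *planted model*. Let $U,V_1,\dots,V_T$ be mutually orthogonal, with $\dim U=u$ and $\dim V_i=d$, and put $S_i=U\oplus V_i$. Draw $J$ uniformly from $\{1,\dots,T\}$ and set $x=x_U+v$. Here $v$ is uniform on the sphere of radius $\sqrt\rho$ in $V_J$, and $x_U\sim\mathcal N(0,\frac pu\Pi_U)$ is independent of $(J,v)$. The signal is admissible if $\|x_U\|^2\le P-\rho$.

Given the restriction $B$ of $A$ to $U$, the vector $Ax_U+w$ is Gaussian noise with covariance $W^{-1}$, where $W$ is as in (1). Let $\mathcal I(W)$ be the mutual information between $J$ and the data for a fixed noise covariance $W^{-1}$. By Fano's inequality, the error given $B$ is at least
$$1-\frac{\mathcal I(W)+\log2}{H}.\tag{7}$$

**Lemma 4.** In the planted model, the following bounds hold.

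(a) $\mathcal I(I)\le\frac M2\log(1+\rho)$.

(b) If $d\ge6$, then
$$\mathcal I(W)\le\frac{\rho^2}{4d}\big[(\operatorname{tr}W)^2+\operatorname{tr}(W^2)\big]+\log\Big(1+\frac{2\rho\operatorname{tr}W}d\Big)+C.$$

(c) If $M\le d-3$, then
$$\mathcal I(I)\le\Big(\frac\rho{1+\rho}\Big)^2\frac{M(M+3)}{4(d-M-1)}+\frac12\log\frac d{d-M}+C.$$

(d) If $M\ge d\ge6$, then $\mathcal I(I)\le\frac{M-d}2\log(1+\rho)+\log(1+2\rho M/d)+Cd$.

If $W\preceq\omega I$, the bounds for $\mathcal I(I)$ apply to $\mathcal I(W)$ with $\omega\rho$ in place of $\rho$.

**Corollary 1.** If $T$ exceeds an absolute constant, every decoder errs with probability at least $3/4$ in the planted model when
$$M\le c\max\Big\{\frac H{\log(1+\rho)},\ \gamma_d,\ \min\{d,\sqrt{dH}\},\ \min\{u,p\gamma_d\}\Big\}.$$

*Proof of Lemma 4 and Corollary 1.* See Appendix B. ∎

**Theorem 1.** There are absolute constants $c,C,T_0$ such that, for all $T\ge T_0$, $k\ge1$ and $\rho\le P\le\infty$,
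$$M\ge C\Phi\ \Longrightarrow\ P_e^*(M)\le1/T,\qquad M\le c\Phi\ \Longrightarrow\ P_e^*(M)\ge1/2.$$

*Proof.* If $k\le P\gamma_k$, use ML, with $h=2H$ in (6) and a union bound. If $P\gamma_k<k$, then $H<k/4$ and $M\ge C(1+P)\gamma_k\ge4CH$. For large $C$, Lemma 3 with $h=H+3$ gives $\kappa>0$ and
$$\kappa^2\rho\ge\frac{M\rho}{4(1+P)}\ge\frac C2\sqrt{kH}.$$
Lemma 2 with $s=H+2$ then shows that the correlation decoder errs with probability at most $1/T$.

For the converse, apply Corollary 1 with $d=k$ and $u=0$. This gives the first two terms of (2). It also gives the third if $P\le2\rho$ or $k=1$, since then $\min\{k,P\gamma_k\}\le4\min\{k,\sqrt{kH}\}$.

If $2\rho<P<\infty$ and $k\ge2$, take $u=\lfloor k/2\rfloor$, $d=k-u$ and $p=P/8$. By Markov's inequality, $\|x_U\|^2\le P/2$ with probability at least $3/4$. The worst error over admissible signals is therefore at least $3/4-1/4$ when $M\le c\min\{k,P\gamma_k\}$. If $P=\infty$, replace it by a finite $P$ with $P\gamma_k\ge k$. ∎

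### C. Subspaces of small dimension

**Theorem 2.** If $T\to\infty$, $k=o(\log T)$ and $M_1\to\infty$, then $M_1$ in (3) is a sharp threshold.

*Proof.* See Appendix C. ∎

The main step is a list decoder. It estimates the distribution of the measurements and lists the subspaces containing an admissible signal whose distribution is close to the estimate. This list has bounded size for every union.

For $P=\infty$ and $\rho\to0$, the threshold is $M_1\sim4H/\rho$. The ML decoder misses it by a factor of at least two.

**Proposition 1.** Let $T\to\infty$, $k=o(H)$, $\rho\to0$, $P=\infty$ and $M=\lfloor(1-\epsilon)8H/\rho\rfloor$, with $\epsilon\in(0,1)$ fixed. There are unions and admissible signals for which the ML error tends to one.

*Proof.* Take orthonormal vectors $e_1,\dots,e_T$ orthogonal to a $(k-1)$-dimensional subspace $U$. Let $S_1=U\oplus\mathbb Re_1$, and let $S_i=U\oplus\mathbb R(e_1\cos\vartheta+e_i\sin\vartheta)$ for $i\ge2$. The signal $x=\sqrt\rho\,e_1/\sin\vartheta$ is admissible.

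As $\vartheta\to0$, we have $x-\Pi_ix\to-\sqrt\rho\,e_i$. Hence $\Delta_{i1}\to\rho\|a_i\|^2-2\sqrt\rho\langle w',a_i\rangle$, where $w',a_2,\dots,a_T$ are independent standard Gaussian vectors of dimension $n=M-k$. Since $H=o(n)$, the minimum of these limits is, with probability tending to one,
$$(1+o(1))\rho n-(1+o(1))\sqrt{8\rho nH}<0.$$
It remains to choose $\vartheta$ small enough for each $T$. ∎

### D. Subspaces of large dimension

**Theorem 3.** If $T\to\infty$ and $\log T=o(k)$, then $M_2$ in (4) is a sharp threshold.

*Proof.* See Appendix D. ∎

In the hardest union, all subspaces share a common part of dimension $k-d$, and the energy placed there acts as interference. An arbitrary union need not have a common part. Our decoder constructs an approximate one from the data and then suppresses it.

**Remark 1.** For fixed $\rho$ and fixed finite $P$,
$$M_2\sim\frac{2(1+P)}\rho\sqrt{k\log T}=o(k).\tag{8}$$
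The subspace is thus identified from a vanishing fraction of $k$ measurements. For $P=\infty$,
$$M_2=\begin{cases}k+H/\rho^2,&H/\rho^2\le k,\\ 2\sqrt{kH}/\rho,&H/\rho^2>k.\end{cases}\tag{9}$$

## IV. Subspace Recovery From Structured Unions

A block sparse union can be much easier than the worst union of the same size, because most competing supports are far from the signal. Define
$$\Phi_B=\max_{1\le l\le k_0}\frac{l\log(L/l)}{\log(1+l\rho)}+\frac{\sqrt{d\log L}}\rho+\min\Big\{k_0d,\ \frac P\rho\sqrt{d\log L}\Big\}.$$

**Theorem 4.** Let $d\ge2$, $2\le k_0\le L/2$ and $2k_0\rho\le P\le\infty$, and let $L$ exceed an absolute constant. If $M\ge C\Phi_B$, some decoder has error at most $1/L$ for every admissible block sparse signal. If $M\le c\Phi_B$, every decoder has worst-case error at least $1/2$.

*Proof.* Suppose first that the minimum in $\Phi_B$ equals $k_0d$, and use ML. At most $(eL/l)^{2l}$ supports miss exactly $l$ active blocks. For each of them, $k-\dim(S_i\cap S_j)=ld$ and $\rho_i\ge l\rho$. Thus (6) holds with $h=4l\log(eL/l)\le10l\log(L/l)$. The error is at most $\sum_{l\le k_0}(eL/l)^{-2l}\le1/L$.

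Otherwise $d>\log L$ and $M\ge C(1+P)\sqrt{d\log L}/\rho\ge C\log L$. Select the $k_0$ blocks of $A^\top y$ with the largest norms. Lemma 3 with $h=\log L+3$ gives $\kappa>0$ and $\kappa^2\rho\ge\frac C4\sqrt{d\log L}$. For each active block, apply Lemma 2 with $s=2\log L+2$ to the family consisting of that block and the inactive blocks. A union bound gives error at most $1/L$.

For the converse, fix a vector of energy $\rho$ in each block. Reveal $k_0-l$ active blocks and choose the other $l$ uniformly, as in [6]. The measurements carry at most $\frac M2\log(1+l\rho)$ nats about this choice. Its entropy is $\log\binom{L-k_0+l}l\ge\frac l2\log(L/l)$, so Fano's inequality gives the first term.

For the other terms we may assume $P<\infty$. Reveal $k_0-1$ active blocks and set one coordinate in each to the known value $\sqrt\rho$. Their other coordinates span a subspace $U$ of dimension $(k_0-1)(d-1)\ge k/4$. Let the $V_i$ be the remaining blocks, and take $p=P/8$. After the known part is subtracted, this is the planted model. The signal is admissible with probability at least $3/4$, and Corollary 1 gives the last two terms. ∎

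## V. Comparison With Existing Results

### A. Existing results for unions of subspaces

The condition of [1, Theorem 2] requires $M>k$, and its coefficient of the logarithmic term is larger than $8/\mathrm{SNR}$. Theorem 2 gives the optimal coefficient $2/\log(1+\beta)$, and (8) removes the requirement $M>k$. The bound in [1] also groups the subspaces by overlap. Lemma 1 permits the same grouping, as the proof of Theorem 4 shows.

For random sampling, the form $k+\eta\log T/\rho$ is obtained in [1] for small $k$, after replacing the sampled separation by its mean. Our converses show that this form cannot hold uniformly with an absolute constant $\eta$, for any decoder. It fails at high SNR by (3), and at low SNR and large $k$ by (9).

The embedding guarantees in [3] and [14] use at least order $k+\log T$ measurements. The results in [12] concern Gaussian classes as the noise vanishes, and [13] relates error bounds to principal angles. Minimax bounds for a finite set of known Gaussian means appear in [15].

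### B. Existing results for support recovery

The results in [5]–[10] are specific to coordinate subspaces, for which $\log T$ is at least of order $k$ when $k\le N/2$. Theorems 1–3 concern the worst union and do not replace those results. Group selection from direct noisy observations is analyzed in [11]. The last term of $\Phi_B$ has no counterpart in that model, since it comes from interference between blocks. Theorem 4 also limits the factor $d$ gain over standard sparsity described in [1]. If $\rho$ grows in proportion to $d$, the second term of $\Phi_B$ decreases only as $1/\sqrt d$.

### C. Related techniques

It is known that order $\sqrt k$ samples suffice to detect a signal in one $k$-dimensional regression model, or to estimate its energy [16]–[18]. This phenomenon underlies (8). Correlation decoders appear in [19], [20].

Lemma 1 follows the pairwise approach of [5], [7]. The comparison of spherical and Gaussian priors is in the spirit of [25], and $F_{u,p}$ is the effective interference function of [24]. Appendix C combines the progressive mixture estimator [26] with Gallager's bounding method [27]. Appendix D uses the exponential mechanism [28] and the change of measure used for data reuse in [29].

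## VI. Conclusion

We determined the minimax number of Gaussian measurements for subspace recovery up to absolute constants, for both general and block sparse unions. For general unions we found its exact asymptotics when $k/\log T$ tends to zero or to infinity. The exact constant for $k$ proportional to $\log T$ remains open. The decoders that attain the sharp constants use $\rho$, $P$ and the noise variance, and they examine all $T$ subspaces. It would be useful to relax these requirements.

## Appendix A

### Proof of Lemma 1

Put $l'=\min\{l,n\}$, $z=(I-\Pi_{AS_i})Ax$ and $D=\Pi_{AS_j}-\Pi_{AS_i}$. Then
$$\Delta_{ij}=\|z\|^2+2\langle z,w\rangle+w^\top Dw.$$
The nonzero eigenvalues of $D$ occur in pairs $\pm\sin\vartheta$, one for each nonzero principal angle. There are $k-\dim(AS_i\cap AS_j)\le l'$ pairs. For $t\le1/6$, Gaussian integration gives
$$\begin{aligned}\mathbb E_we^{-t\Delta_{ij}}&=\det(I+2tD)^{-1/2}\exp\big(-t\|z\|^2+2t^2z^\top(I+2tD)^{-1}z\big)\\&\le(1-4t^2)^{-l'/2}e^{-t\|z\|^2/2}\le e^{9t^2l'/4}\,e^{-t\|z\|^2/2}.\end{aligned}$$
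The vector $A(I-\Pi_i)x$ is independent of $AS_i$, so $\|z\|^2\sim\rho_i\chi_n^2$. Averaging over $A$ proves (5).

Let $\ell=\log(1+\rho_i)$, so that $\log(1+t\rho_i)\ge t\ell$. The choice $t=\min\{1/6,n\ell/(9l')\}$ bounds (5) by
$$\exp\big(-\min\{n\ell/24,\ n^2\ell^2/(36l')\}\big).$$
The second entry of the minimum is at least $n\ell/52$ if $\rho_i\ge1$, and at least $n^2\rho_i^2/(75l)$ if $\rho_i<1$. This proves (6). ∎

### Proof of Lemma 2

Let $z_i$ be the unit vector along $(I-\Pi_{E_i})\theta$. By (F1) and the Gaussian tail bound, with probability at least $1-3e^{-s}$ we have, for all $i\ne j$,
$$\|\Pi_{E_i}g\|^2\le k+2\sqrt{kh}+2h,\quad\|\Pi_{E_j}g\|^2\ge k-2\sqrt{ks}-2s,\quad\langle z_i,g\rangle\ge-\sqrt{2h}.$$
On this event, the squared distance from $\kappa\theta+g$ to $E_i$ exceeds the squared distance to $E_j$ by at least
$$\big(\kappa\operatorname{dist}(\theta,E_i)-\sqrt{2h}\big)^2-6h-2\sqrt{kh}-2\sqrt{ks}.$$
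This is positive because $\sqrt2+\sqrt6<4$. ∎

### Proof of Lemma 3

Let $e=x/\|x\|$. The component of $A^\top y/\|y\|$ orthogonal to $e$ is standard Gaussian and independent of $(Ae,y)$. Gaussian regression gives $Ae=\|x\|y/\sigma_y^2+a'/\sigma_y$, with $a'$ standard Gaussian and independent of $y$.

Put $g_0=\langle a',y\rangle/\|y\|\sim\mathcal N(0,1)$, and take $g_0$ as the component of $g$ along $e$. The representation then holds with
$$\sigma_y\kappa=\frac{\|y\|}{\sigma_y}-\frac{\sigma_y-1}{\|x\|}g_0.$$
Here $0\le\sigma_y-1\le\|x\|$ and $\|y\|^2/\sigma_y^2\sim\chi_M^2$. The deviation bounds follow from (F1) and the Gaussian tail bound. ∎

## Appendix B

### Proof of Lemma 4

Part (a) holds because each measurement has variance $1+\rho$. The last assertion of the lemma holds because adding noise cannot increase information.

Let $G$ be the $M\times d$ restriction of $A$ to $V_J$. Given $G$, let $f$ be the density of $y$. Let $\tilde f$ be its density when $v$ is replaced by $\tilde v\sim\mathcal N(0,\frac\rho dI_d)$. Put $q=\mathcal N(0,W^{-1}+\rho I)$. The densities $f$ and $\tilde f$ have the same first and second moments, and $\log(\tilde f/q)$ is quadratic. Writing $D$ for relative entropy, we obtain
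$$\mathcal I(W)\le\mathbb ED(f\|q)=\mathbb ED(f\|\tilde f)+\mathbb ED(\tilde f\|q).\tag{10}$$

*The first term.* Let $\theta=\sqrt{d/\rho}\,\tilde v$. By Bayes' rule, $f(y)/\tilde f(y)$ is the posterior density of $\|\theta\|^2$ at $d$, divided by its prior density at $d$. The latter is at least $c/\sqrt d$.

The posterior law of $\theta$ is Gaussian with covariance $(I+\frac\rho dG^\top WG)^{-1}$. Suppose that $n\ge3$ of its eigenvalues are at least $\lambda$. Then $\theta$ is the sum of $\sqrt\lambda$ times a standard Gaussian vector on an $n$-dimensional subspace and an independent vector. Given the latter, $\|\theta\|^2$ is $\lambda\chi^2_{n-1}$ plus an independent variable. Its density is therefore at most $C/(\lambda\sqrt n)$, and
$$D(f\|\tilde f)\le\log\frac1\lambda+\frac12\log\frac dn+C.$$
If $M\le d-3$, take $n=d-M$ and $\lambda=1$. If $d\ge6$, we may take $n=\lceil d/2\rceil$ and $1/\lambda=1+2\rho\operatorname{tr}(G^\top WG)/d^2$. Jensen's inequality then gives $\mathbb ED(f\|\tilde f)\le\log(1+2\rho\operatorname{tr}W/d)+C$.

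*The second term.* Put $Y=\frac\rho dW^{1/2}GG^\top W^{1/2}$. Then
$$\mathbb ED(\tilde f\|q)=\tfrac12\log\det(I+\mathbb EY)-\tfrac12\mathbb E\log\det(I+Y).\tag{11}$$
On positive semidefinite matrices, the second derivative of $\log\det(I+Y)$ in a direction $Z$ is at least $-\|Z\|_F^2$. Thus (11) is at most
$$\tfrac14\mathbb E\|Y-\mathbb EY\|_F^2=\frac{\rho^2}{4d}\big[(\operatorname{tr}W)^2+\operatorname{tr}(W^2)\big],$$
which proves (b).

For (c), put $\tau=\rho/(1+\rho)$, $X=GG^\top/d-I$ and $\phi(t)=t-\log(1+t)$. With $W=I$, (11) equals $\frac12\mathbb E\operatorname{tr}\phi(\tau X)$. The function $\phi(t)/t^2=\int_0^1s(1+st)^{-1}ds$ is convex for $t>-1$, so
$$\phi(\tau t)\le\tau^2\big[(1-\tau)t^2/2+\tau\phi(t)\big].$$
We have $\mathbb E\operatorname{tr}(X^2)/2=M(M+1)/(2d)$. The Bartlett decomposition and Jensen's inequality give
$$\mathbb E\operatorname{tr}\phi(X)=\sum_{m=0}^{M-1}\mathbb E\log\frac d{\chi^2_{d-m}}\le\sum_{m=0}^{M-1}\log\frac d{d-m-2}\le\frac{M(M+3)}{2(d-M-1)}.$$
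This proves (c).

For (d), let $G_0$ consist of the first $d$ rows of $G$. Since $1+\rho t\ge(1+\rho)t^\tau$ for $t\ge0$,
$$\log\det(I+Y)\ge d\log(1+\rho)+\tau\log\det(G_0^\top G_0/d).$$
Finally, $\mathbb E\log\det(G_0^\top G_0/d)=\sum_{m=1}^d\mathbb E\log(\chi_m^2/d)\ge-Cd$, because $\mathbb E\log\chi_m^2\ge\log m-C$. ∎

### Proof of Corollary 1

We may assume $M\ge1$. By (7), it suffices to show that $\mathcal I(W)\le H/8+C$ with probability at least $0.99$. We always have $W\preceq I$. We treat the four entries of the maximum in turn, taking $c$ small.

1. The first entry follows from Lemma 4(a).
2. If $d\le H$, the second entry is at most twice the first. If $d>H$, part (b) for $W=I$ gives $2c^2H+C$.
3. For the third entry, $1\le M\le cd$, and part (c) gives $2M^2/d+C\le2c^2H+C$.
4. For the fourth entry, $1\le M\le cu$. By (F2), $BB^\top\succeq\frac u2I$ with probability at least $0.99$. Then $W\preceq\frac2pI$, and the second case applies with $2\rho/p$ in place of $\rho$ and $2c$ in place of $c$. ∎

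## Appendix C

### A bound on the list size

Group the measurements into batches of $b=\lceil1/\beta\rceil$. Let $f_x$ be the density of one batch $(A,y)$, relative to Gaussian measure on $A$ and Lebesgue measure on $y$. For a probability density $q$ and $s\in(0,1)$, put $\mathcal A(x,q)=\int f_x^{1-s}q^s$.

**Lemma 5.** Let $\eta\in(0,1)$, $s=\eta/4$ and $\beta_0<\infty$. There is $r_0=r_0(\eta,\beta_0)$ with the following property for all $\beta\in(0,\beta_0]$ and all $q$. Any set of points with pairwise squared distances at least $2\beta$, each satisfying
$$\mathcal A(x,q)\ge(1+\beta)^{-s(1-\eta)b/2},\tag{12}$$
has at most $r_0$ elements.

*Proof.* Put $t=s/(1-s)<1$ and $\Lambda=(1+\beta)^{tb/2}$. Since $2\le(1+\beta)^b\le e^{1+\beta_0}$, there is $c_0=c_0(\eta,\beta_0)>0$ with $\Lambda^{-(1-\eta)}\ge\Lambda^{-(1-\eta/2)}+c_0$. Fix $r$ with $r^{-t}<c_0/2$.

For $r$ points $x_1,\dots,x_r$ satisfying (12), put
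$$h_i=f_{x_i}^{1-s},\qquad\bar h=\frac1r\sum_ih_i,\qquad\Gamma=\int\bar h^{1+t}.$$
Hölder's inequality gives $\int\bar hq^s\le\Gamma^{1-s}$. Therefore
$$\Gamma\ge\Lambda^{-(1-\eta)}\ge\Lambda^{-(1-\eta/2)}+c_0.\tag{13}$$
We show that two kinds of configuration violate (13).

*Distant points.* Suppose all squared distances are at least $K\beta$. For $i\ne m$,
$$\int f_{x_i}^{1-s}f_{x_m}^s=\big(1+s(1-s)\|x_i-x_m\|^2\big)^{-b/2}\le\big(1+s(1-s)K\big)^{-1/2},$$
because $b\beta\ge1$. Write $\Gamma=\frac1r\sum_i\int h_i\bar h^t$ and use subadditivity of $z\mapsto z^t$. This gives
$$\Gamma\le r^{-t}+r\big(1+s(1-s)K\big)^{-1/2}.$$
Fix $K>2$ so large that the right side is below $c_0$.

*Nearly equidistant points.* Suppose all squared distances lie in $[D,D+2s\beta/r]$, where $D\ge2\beta$. If $\sum_ic_i=0$, then
$$\Big\|\sum_ic_ix_i\Big\|^2=-\frac12\sum_{i\ne m}c_ic_m\|x_i-x_m\|^2\ge(1-s)\beta\sum_ic_i^2.$$
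Compare the covariances of the centered vectors. It follows that, up to a common translation, $(Ax_i)_i$ has the law of $(\xi_i+\xi_i')_i$. Here the $\xi_i$ are independent $\mathcal N(0,(1-s)\beta I_b)$ vectors, independent of $(\xi_i')_i$. A common translation does not change the integral over $y$ in $\Gamma$.

Condition on $(\xi_i')_i$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^b$. The functions $h_i(y)=\varphi(y-\xi_i-\xi_i')^{1-s}$ are now independent. Subadditivity and Jensen's inequality give
$$\mathbb E[h_i\bar h^t]\le r^{-t}\,\mathbb Eh_i^{1+t}+(\mathbb Eh_i)(\mathbb E\bar h)^t.$$
We have $\int h_i^{1+t}dy=1$. Also, $\mathbb E\bar h$ is an average of translates of $h_0(y)=\mathbb E\varphi(y-\xi_1)^{1-s}$. Convexity and a Gaussian integral yield
$$\Gamma\le r^{-t}+\int h_0^{1+t}dy=r^{-t}+\big(1+(1-s)^2\beta\big)^{-tb/2}\le r^{-t}+\Lambda^{-(1-\eta/2)}.$$
This also violates (13).

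Now color each pair of points by its squared distance divided by $\beta$. Use one color for $[K,\infty)$, and divide $[2,K)$ into finitely many intervals of length at most $2s/r$. We have excluded every monochromatic set of $r$ points. Ramsey's theorem gives the bound $r_0$. ∎

### Proof of Theorem 2

In this proof and the next, it suffices to prove each assertion along a further subsequence of any given subsequence. We therefore assume that the relevant ratios converge in $[0,\infty]$. All estimates are uniform over unions and admissible signals. Put $n_0=2H/\log(1+\beta)$, and note that $\rho/2\le\beta\le\rho$.

**Achievability.** If $\rho\to\infty$, use ML. By (5) with $t=1/6$, its error is at most
$$T(1+\rho/6)^{-n/2}e^{n/16}=\exp\Big(H-(1-o(1))\frac n2\log(1+\beta)\Big).$$
This tends to zero, since $n=M-k\ge(1+\epsilon)n_0$.

Suppose now that $\rho$ is bounded. Then $k=o(n_0)$ and $b=o(n_0)$. Admissible signals $x,x'$ in different subspaces satisfy
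$$\|x-x'\|^2\ge2\beta.\tag{14}$$
To see this, let $\vartheta$ be the angle between them. Both squared norms are at least $\rho/\sin^2\vartheta$, and so $\cos^2\vartheta\le1-\rho/P$. Hence
$$\|x-x'\|^2\ge2\|x\|\|x'\|(1-\cos\vartheta)\ge\frac{2\rho}{1+\cos\vartheta}\ge2\beta.$$

Split the measurements into three parts. The first and third each have $n_1=\lfloor\epsilon n_0/4\rfloor$ rows. The second has $m=\lceil(1+\epsilon/3)n_0/b\rceil$ batches. Let $x\in\mathcal X_j$, $\eta=\epsilon/5$ and $s=\eta/4$.

From the first part, compute the least squares estimate $\hat x_i\in S_i$ for every $i$. For the true subspace, $\mathbb E\|\hat x_j-x\|^2=k/(n_1-k-1)$.

Let $Z_1,\dots,Z_m$ be the batches of the second part. Let $q_a$ be the predictive density of $Z_a$, given the earlier batches, under the uniform prior on $\hat x_1,\dots,\hat x_T$. Since $\prod_aq_a(Z_a)\ge T^{-1}\prod_af_{\hat x_j}(Z_a)$,
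$$\sum_a\log\frac{f_x(Z_a)}{q_a(Z_a)}\le H+\tfrac12\|A(x-\hat x_j)\|^2+\langle w,A(x-\hat x_j)\rangle,$$
where $A$ and $w$ refer to the second part. We have $\mathbb E\|A(x-\hat x_j)\|^2=O(k)$, so the right side is $(1+o(1))H$ with probability tending to one.

Next, successive conditioning shows that
$$\prod_a\frac{\big(q_a(Z_a)/f_x(Z_a)\big)^s}{\mathcal A(x,q_a)}$$
has mean one. By Markov's inequality it is at most $e^{\sqrt H}$ with probability tending to one. Put $\bar q=\frac1m\sum_aq_a$. The two bounds and the concavity of $\log\mathcal A(x,\cdot)$ give
$$\log\mathcal A(x,\bar q)\ge-(1+o(1))\frac{sH}m\ge-s(1-\eta)\frac b2\log(1+\beta).$$

List every $i$ for which some point of $\mathcal X_i$ satisfies (12) with $q=\bar q$. The list contains $j$ with probability tending to one. By (14) and Lemma 5, it has at most $r_0$ entries. Finally, apply ML within the list, using the third part. By (5), the additional error is at most $r_0(1+\rho/6)^{-(n_1-k)/2}e^{k/16}$, which tends to zero.

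**Converse.** Suppose first that $k=o(n_0)$. For finite $P$, take orthonormal vectors $e_0,\dots,e_T$ and put
$$x_i=\sqrt{P-\beta}\,e_0+\sqrt\beta\,e_i.$$
Let $S_i$ be spanned by $x_i$ and a common $(k-1)$-dimensional subspace orthogonal to $e_0,\dots,e_T$. The squared distance from $x_i$ to any other subspace is $P-(P-\beta)^2/P=\rho$. After subtracting the known component along $e_0$, each measurement has variance $1+\beta$. The information about a uniform index is thus at most $\frac M2\log(1+\beta)\le(1-\epsilon+o(1))H$, and Fano's inequality applies. For $P=\infty$, use $P=K\rho$ with a large constant $K$. This changes $n_0$ by a factor arbitrarily close to one.

Otherwise $n_0=O(k)$. Then $k\to\infty$ and $\rho\to\infty$, so $\log(1+\rho)\sim\log(1+\beta)$. Use the planted model with $d=k$ and $u=0$. If $n_0\le\epsilon k/2$, then $M\le(1-\epsilon/2)k$, and Lemma 4(c) gives $\mathcal I(I)=O(k)=o(H)$. If $n_0>\epsilon k/2$, then $\log(1+\rho)=o(H)$. Increase $M$ to $k+\lfloor(1-\epsilon)n_0\rfloor$. Lemma 4(d) gives $\mathcal I(I)\le(1-\epsilon+o(1))H$. In both cases, (7) stays bounded away from zero. ∎

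## Appendix D

### Proof of Theorem 3

Let $a=\lim\gamma_k/k$ and $b=\lim P\gamma_k/k$, both in $[0,\infty]$. Substituting $d=t^2k$ in (4) gives $M_2=k\,\psi(\gamma_k/k,P\gamma_k/k)$, where
$$\psi(a,b)=\sup_{0<t<1}\Big\{at+\Big(\frac1{1-t^2}+\frac1{bt}\Big)^{-1}\Big\}.$$
The function $\psi$ is continuous on $[0,\infty)\times[0,\infty]$ and positive except at $(0,0)$. Directly from (4),
$$M_2\sim\gamma_k\ \text{ if }a=\infty\text{ or }a>b=0,\qquad M_2\sim(1+P)\gamma_k\ \text{ if }a=b=0.$$
In all cases $M_2\to\infty$.

**Converse.** By (7), it suffices to find planted models in which, with probability tending to one, $x$ is admissible and $\mathcal I(W)/H$ is at most a constant less than one.

If $a=\infty$ or $a>b=0$, take $d=k$ and $u=0$. Lemma 4(b) gives $\mathcal I(I)\le(1-\epsilon)^2H+o(H)$.

In the other cases we may assume $b<\infty$, by decreasing $P$ and $\epsilon$ and using the continuity of $\psi$. For a fixed $t\in(0,1)$, take
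$$d=\lceil t^2k\rceil,\qquad u=k-d,\qquad p=\frac{P-\rho}{1+u^{-1/4}}.$$
The signal is admissible with probability tending to one.

If $a=b=0$, then $M=o(k)$. By (F2), with probability tending to one, $W\preceq\omega I$ with $1/\omega=1+(1-o(1))(P-\rho)$. Thus $\omega\rho/(1+\omega\rho)\sim\rho/(1+P)$. Lemma 4(c) gives $\mathcal I(W)\le(1-\epsilon)^2H/t^2+o(H)$, and we choose $t>1-\epsilon$.

It remains to treat $a<\infty$ and $0<b<\infty$. Here $\rho/P=2\sqrt{kH}/(P\gamma_k)\to0$, so $p\sim P$. Choose $t$ so that $(1-\epsilon)M_2\le(1-\epsilon/2)F_{u,p}(\gamma_d)$ eventually, and increase $M$ to the integer part of the right side. We claim that, with probability tending to one,
$$\operatorname{tr}W\le(1-\epsilon/2+o(1))\gamma_d,\qquad\|W\|=O(\gamma_d/k).\tag{15}$$
If $a>0$, then $p=O(1)$, and (15) follows from (F3), the concavity of $F_{u,p}$, and $W\preceq I$. If $a=0$, then $F_{u,p}(\gamma_d)\sim(1/u+1/(p\gamma_d))^{-1}$ and $\lim M/u<1$. Now (F2) gives $\|W\|=O(1/p)$, and (F3) gives
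$$\operatorname{tr}W\le\frac up\operatorname{tr}(BB^\top)^{-1}\sim\frac1p\Big(\frac1M-\frac1u\Big)^{-1}\le(1-\epsilon/2+o(1))\gamma_d.$$
This proves (15). Lemma 4(b) now gives $\mathcal I(W)\le(1-\epsilon/2)^2H+o(H)$.

**Achievability.** With $s=\sqrt H$, the square of the right side in Lemma 2 is $(2+o(1))\sqrt{kH}$. If $a=b=0$, Lemma 3 gives $\kappa>0$ and $\kappa^2\rho\ge(1-o(1))M\rho/(1+P)$, so the correlation decoder succeeds. If $a=\infty$, then $\operatorname{dist}^2(Ax,AS_i)\sim\rho_i\chi^2_{M-k}$. By (F1), with probability tending to one these are all at least $(1-o(1))M\rho$ for $i\ne j$. Lemma 2, applied given $A$, shows that ML succeeds.

In the remaining cases we first make the problem slightly harder. Adding noise and rescaling multiplies $\rho$ and $P$ by a common factor below one. This increases $\gamma_k$ and preserves $P\gamma_k$. We may also increase $P$, discard measurements, and append zero coordinates to the signal. By continuity of $\psi$, after decreasing $\epsilon$ we may assume that

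* $\gamma_k/k$ is a positive constant, so $\rho\asymp\sqrt{H/k}\to0$;
* $P\in(0,\infty]$ is constant, and $N\ge2k$;
* $M=\lceil(1+\epsilon)M_2\rceil\asymp k$. In particular, $M-k\ge\epsilon k$ if $P=\infty$.

Fix $x\in\mathcal X_j$. The decoder finds coarse estimates of the distances $\rho_i$, uses them to construct a common part $U$, and then makes a fine comparison.

*Step 1: Coarse estimates.* For a $k$-dimensional subspace $E$, put
$$\hat\rho_E=\begin{cases}-\|\Pi_EA^\top y\|^2/M^2,&P<\infty,\\ \operatorname{dist}^2(y,AE)/(M-k),&P=\infty.\end{cases}$$
We claim that, for fixed $E$ and $E'$, with probability $1-O(e^{-2H})$,
$$\big|\hat\rho_E-\hat\rho_{E'}-(\rho_E-\rho_{E'})\big|\le K\rho\,\frac{\|\Pi_E-\Pi_{E'}\|_F}{\sqrt k}+o(\rho+\rho_E+\rho_{E'}).\tag{16}$$
The constant $K$ depends only on $\epsilon$, $P$ and $\gamma_k/k$.

Up to a term that does not depend on $E$,
$$\hat\rho_E=\mu_E\rho_E\pm2\sqrt{\nu\mu_E\rho_E}\,\xi_E-\nu\|\tilde\Pi_Eg\|^2,\qquad\xi_E\sim\mathcal N(0,1).$$
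For finite $P$, this follows from Lemma 3 with $\nu=\|y\|^2/M^2$, $\mu_E=\nu\kappa^2$ and $\tilde\Pi_E=\Pi_E$. For $P=\infty$, it holds with $\nu=1/(M-k)$, $\mu_E\sim\nu\chi^2_{M-k}$, $g=w$ and $\tilde\Pi_E=\Pi_{AE}$. With the required probability, $\nu=O(1/k)$, $\mu_E=1+o(1)$ and $|\xi_E|\le2\sqrt H$. The middle term is then $O(\rho\sqrt{\rho_E})=o(\rho+\rho_E)$.

We also have $\|\tilde\Pi_E-\tilde\Pi_{E'}\|_F=O(\|\Pi_E-\Pi_{E'}\|_F)$. To check this for $P=\infty$, let the columns of $Q$ be an orthonormal basis of $E'$. Then
$$(I-\Pi_{AE})\Pi_{AE'}=(I-\Pi_{AE})A(I-\Pi_E)Q(AQ)^+.$$
By (F2), $A$ has norm $O(\sqrt k)$ on $E+E'$, and the pseudoinverse $(AQ)^+$ has norm $O(1/\sqrt k)$. It remains to use the identity $\|\Pi-\Pi'\|_F^2=2\|(I-\Pi)\Pi'\|_F^2$ for projectors of equal rank.

Now (F1), applied to the traceless matrix $\tilde\Pi_E-\tilde\Pi_{E'}$, proves (16).

Choose constants $\alpha,\eta\in(0,1/2)$ and then $R$ so that
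$$1-4K\sqrt\eta>\frac{1+2\sqrt\alpha}{1+\epsilon},\qquad R=\frac{40K(2+1/\eta)}\alpha\,\rho.\tag{17}$$
Put $\tilde\rho_i=\min\{\hat\rho_{S_i}-\min_m\hat\rho_{S_m},\,2R\}$. Apply (16) to all pairs $(S_i,S_j)$. On an event $\mathcal G$ of probability $1-O(e^{-H})$, we get $|\hat\rho_{S_i}-\hat\rho_{S_j}-\rho_i|\le2K\rho+o(\rho_i)$ for all $i$. Consequently,
$$|\tilde\rho_i-\min\{\rho_i,2R\}|\le5K\rho\quad\text{for all }i.\tag{18}$$

*Step 2: A common part.* Start with $U=\mathbb R^N$. Call $i$ *eligible* if $\|(I-\Pi_i)\Pi_U\|_F^2>2\eta k$. Draw an eligible index or the symbol "stop", with probabilities proportional to
$$e^{-2H\tilde\rho_i/R}\ \text{ for }i,\qquad e^{-2H}\ \text{ for stop}.$$
If $i$ is drawn, compress $I-\Pi_i$ to $U$, and let $U'$ be the span of the eigenvectors with eigenvalue at most $\eta$. Replace $U$ by $U'$ and repeat until stop is drawn.

The first update gives $U=S_i$. At each later update, the compression has trace above $2\eta k$ and at most $k$ eigenvalues, all in $[0,1]$. More than $\eta k$ of them exceed $\eta$, so the dimension falls by more than $\eta k$. There are therefore at most $2+1/\eta$ draws. Moreover,
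$$\eta\|\Pi_Ux-\Pi_{U'}x\|^2\le\|(I-\Pi_i)\Pi_Ux\|^2\le2(\rho_i+\rho_U),$$
which gives
$$\rho_{U'}\le\rho_U+2(\rho_i+\rho_U)/\eta.\tag{19}$$

For the analysis, define the *ideal procedure* by replacing $\tilde\rho_i$ with $\min\{\rho_i,2R\}$. It does not depend on $(A,w)$. In each draw, it picks an index with $\rho_i\ge2R$ with probability at most $Te^{-4H}/e^{-2H}=e^{-H}$. While $j$ is eligible, it stops with probability at most $e^{-2H}$. By (19), there is a constant $K'$ such that, with probability $1-O(e^{-H})$, its output satisfies
$$j\text{ is not eligible},\qquad\dim U\le k,\qquad\rho_U\le K'\rho.\tag{20}$$
On $\mathcal G$, (18) shows that each actual transition probability is at most $e^{20KH\rho/R}$ times the ideal one. By (17), every complete sequence of draws has actual probability at most $e^{\alpha H/2}$ times its ideal probability.

*Step 3: The decision for a fixed $U$.* Fix a nonrandom $U$ satisfying (20). Put $u=\dim U$ and $d=k-u$. For each ineligible $i$, choose by a fixed rule a $d$-dimensional subspace $V_i\subset S_i\cap U^\perp$, and put $S_i'=U\oplus V_i$. Then
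$$\|\Pi_i-\Pi_{S_i'}\|_F^2=2\|(I-\Pi_i)\Pi_U\|_F^2\le4\eta k.\tag{21}$$
Let $B$ be the restriction of $A$ to $U$, and define $W$ by (1) with $p=P$. Put $\gamma=\operatorname{tr}W$ and $z=(I-\Pi_U)A^\top Wy/\gamma$. The decoder returns the ineligible $i$ that minimizes
$$Z_i=\hat\rho_{S_i}-\hat\rho_{S_i'}-\|\Pi_{V_i}z\|^2.$$
If there is no ineligible index, it answers arbitrarily.

Unless stated otherwise, the estimates below hold with probability $1-O(e^{-H})$, uniformly in $U$ and simultaneously for all ineligible $i$.

By (F3), $\gamma=\gamma^*+o(k)$, where $F_{u,P}(\gamma^*)=M$. For $P=\infty$ we have exactly $\gamma=\gamma^*=M-u\ge\epsilon k$. For finite $P$ we have $\gamma^*\ge M/(1+P)$. In both cases,
$$F_{u,P}\big((1+\epsilon)\gamma_d\big)\le(1+\epsilon)F_{u,P}(\gamma_d)\le M.$$
Therefore
$$\gamma\asymp k,\qquad\gamma\ge(1+\epsilon-o(1))\gamma_d.\tag{22}$$

Put $y_0=A\Pi_Ux+w$. We claim that
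$$\|Wy_0\|\le\sqrt\gamma+O(\sqrt H).\tag{23}$$
If $P=\infty$ or $u=0$, then $Wy_0=Ww$ and (F1) applies. Otherwise, by rotational invariance, we may replace $A\Pi_Ux$ by $\|\Pi_Ux\|Bg_1/\|g_1\|$, with $g_1$ an independent standard Gaussian vector in $\mathbb R^u$. We have $\|WB\|\le\frac12\sqrt{u/P}$. Replacing $\|g_1\|$ by $\sqrt u$ thus changes $Wy_0$ by at most $\frac12\big|\|g_1\|-\sqrt u\big|=O(\sqrt H)$. Given $B$, the resulting vector is centered Gaussian with covariance at most $W(I+\frac PuBB^\top)W=W\preceq I$. So (F1) proves (23).

Write $x-\Pi_Ux=\sqrt{\rho_U}\,e$, with $e$ a unit vector in $U^\perp$. Then $y=y_0+\sqrt{\rho_U}\,Ae$. Put $\sigma=\|Wy\|/\gamma$. Since $\rho_U=O(\rho)=o(1)$, (23) gives
$$\sigma^2\le(1+o(1))/\gamma.\tag{24}$$
The restriction of $A$ to $(U\oplus\mathbb Re)^\perp$ is independent of $(W,y)$. The component of $z$ in that subspace is therefore $\sigma$ times a standard Gaussian vector. Since $Ae$ is independent of $(W,y_0)$,
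$$\langle z,e\rangle=\frac{\sqrt{\rho_U}\,(Ae)^\top W(Ae)+(Ae)^\top Wy_0}\gamma=(1+o(1))\sqrt{\rho_U}+O(\sqrt{H/k}).$$
Note that $\sqrt{H/k}=o(\sqrt\rho)$. Complete the Gaussian vector by an independent coordinate along $e$. We obtain
$$z=\big(\sqrt{\rho_U}+o(\sqrt\rho)\big)e+\sigma g,$$
with $g$ standard Gaussian in $U^\perp$. As $|\langle\Pi_{V_i}e,g\rangle|\le2\sqrt H$ and $\rho_U\|\Pi_{V_i}e\|^2=\rho_U-\rho_{S_i'}$,
$$\|\Pi_{V_i}z\|^2=\rho_U-\rho_{S_i'}+\sigma^2\|\Pi_{V_i}g\|^2+o(\rho).$$
Combine this with (16), (21) and $\rho_{S_i'}\le\rho_U$. For ineligible $i\ne j$,
$$Z_i-Z_j\ge\big(1-4K\sqrt\eta-o(1)\big)\rho-\sigma^2\big(\|\Pi_{V_i}g\|^2-\|\Pi_{V_j}g\|^2\big).\tag{25}$$

Apply (F1) with $h=(1+\alpha)H$ to each $i\ne j$, and with $h=\alpha H$ to $j$. With probability at least $1-2e^{-\alpha H}$, the last bracket in (25) is at most $(1+2\sqrt\alpha)\rho\gamma_d+O(H)$ for all $i$. By (22) and (24), its product with $\sigma^2$ is at most
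$$\frac{1+2\sqrt\alpha}{1+\epsilon}\rho+o(\rho).$$
By (17), all the differences in (25) are then positive. For every fixed $U$ satisfying (20), the error is thus $O(e^{-\alpha H})$.

*Step 4: Reusing the data.* Sum over the sequences of draws in Step 2. On $\mathcal G$, replace the probability of each sequence by $e^{\alpha H/2}$ times its ideal probability. The ideal probabilities do not depend on the data, so Step 3 applies to every output satisfying (20). The total error is at most
$$\Pr(\mathcal G^c)+e^{\alpha H/2}\big(O(e^{-H})+O(e^{-\alpha H})\big),$$
which tends to zero. ∎
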